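\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Determination of convex functions by their proximal risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the mean squared error of the proximal operator, used as a denoiser at one fixed noise level, determines a convex function bounded from below up to a constant, even among nonconvex functions bounded from below. This holds in every separable Hilbert space and for every centered, square integrable, self-decomposable noise, in particular for Gaussian noise. Zero noise gives Vilches' theorem on the norm of the proximal operator. An arbitrary convex function is determined by its mean squared error and one vector. The result fails for pairs of weakly convex functions, and it fails for infinitely divisible noise.
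\end{abstract}

\section{Introduction}

Throughout, $\H$ is a separable real Hilbert space, and $\Gamma_0(\H)$ is the class of proper lower semicontinuous convex functions $\H\to\R\cup\{+\infty\}$. A determination theorem asserts that some partial information about a function fixes it up to an additive constant. Moreau \cite{Moreau} proved that the proximal operator is such information, and Vilches found that its norm is already enough. Applied to conjugate functions, \cite[Theorem~4.1]{Vilches} takes the following form.

\begin{Theorem}[Vilches]\label{vilches}
If $f,g\in\Gamma_0(\H)$ are bounded from below and
$$
\|\prox_f(\theta)-\theta\|=\|\prox_g(\theta)-\theta\|\quad\text{for all }\theta\in\H,
$$
then $g=f+c$ for some $c\in\R$.
\end{Theorem}

\noindent This rests on the determination of convex functions by their slopes \cite{BCD,PSV}. That theory has since been extended to Banach spaces \cite{TZ}, to nonconvex functions \cite{DS,BDL}, and to classes of convex functions without a lower bound \cite{DST}. In all these works the data are first-order quantities evaluated without noise.

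The quantity in Theorem \ref{vilches} is the error that the denoiser $\prox_f$ makes on a clean signal $\theta$. The error by which a denoiser is actually judged is its \emph{risk} on a noisy signal. For a random vector $Z$ in $\H$ and a Borel map $P\colon\H\to\H$, this is
$$
R_P(\theta)=\E\|P(\theta+Z)-\theta\|^2,\qquad \theta\in\H .
$$
We write $R_f$ when $P=\prox_f$. Our question is whether the risk still determines $f$, although it averages the error and mixes bias with variance.

We call $Z$ \emph{self-decomposable} if, for every $c\in(0,1)$, it has the law of $cZ+Z_c$ for some $Z_c$ independent of $Z$. On the real line these are the limit laws of normalized sums of independent, individually negligible errors. Examples are all Gaussian vectors, including $Z=0$, and the Laplace, logistic, gamma and Student laws (see \cite{Sato,ArH}). A \emph{proximal selection} of a possibly nonconvex function $g$ is a Borel map $P$ such that $P(x)$ minimizes $g+\frac12\|x-\cdot\|^2$ for every $x\in\H$. Our main result is the following.

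\begin{Theorem}\label{main}
Let $Z$ be centered, square integrable and self-decomposable. Let $f\in\Gamma_0(\H)$, let $g\colon\H\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded from below, and let $P$ be a proximal selection of $g$. If
$$
R_P(\theta)=R_f(\theta)\quad\text{for all }\theta\in\H,
$$
then $g=f+c$ for some $c\in\R$. In particular, $g$ is convex and $P=\prox_f$.
\end{Theorem}

\noindent Theorem \ref{vilches} is the case where $Z=0$, $g$ is convex and $f$ is bounded from below. Theorem \ref{equiv} covers all of $\Gamma_0(\H)$: the lower bound is replaced by one vector, the Crandall--Pazy direction, which was used for this purpose in the noiseless setting in \cite{DST}. For nondegenerate Gaussian noise it suffices to know the risk on an arbitrarily small ball (Corollary \ref{local}), which is false without noise.

A risk function does not determine an estimator in general. DasGupta and Strawderman \cite{DGS} studied this question for Gaussian noise, in dimension one and for spherically symmetric estimators. They showed that every James--Stein estimator but one shares its risk with infinitely many other estimators. For standard Gaussian noise in $\R^n$, classical arguments give uniqueness in two situations. An admissible estimator is determined by its risk, by strict convexity of the loss; but admissible estimators are analytic \cite{Brown}, which excludes the usual nonsmooth denoisers. If $f$ is coercive, one can integrate Stein's unbiased risk estimate \cite{Stein} against $e^{-v}$, with $v$ the Moreau envelope of $f$, in the spirit of \cite{Brown}. This uses the integrability of $e^{-v}$, which fails for total variation or a conic constraint, and it relies on Lebesgue measure and on the Gaussian law.

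Formally, equality of the risks says that the Moreau envelopes $u$ of $g$ and $v$ of $f$ solve the same Hamilton--Jacobi equation,
$$
\tfrac12\|\nabla u\|^2-\mathcal Lu=\tfrac12\|\nabla v\|^2-\mathcal Lv,
$$
where $\mathcal L$ generates a L\'evy process. Uniqueness of solutions bounded from below is known for viscous and certain nonlocal equations in $\R^n$ with a coercive right-hand side \cite{BM,BrC}. Here the right-hand side may be bounded, $\mathcal L$ may be degenerate, and there is no compactness. Uniqueness then really depends on convexity: in $\R^3$, with Gaussian noise, it fails for two functions with arbitrarily small Hessians (Example \ref{ex-weak}).

Section \ref{Prelim} collects the facts we need about envelopes and about the noise. In Section \ref{Comparison} we turn equality of risks into comparison principles, which identify $u-v$ with the value of a stochastic control problem. In Section \ref{Determination} we show that convexity forces this value to be constant, and we give the counterexamples and some consequences.

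\section{Preliminaries}\label{Prelim}

The letter $C$ stands for a finite constant that may change from line to line. For $\lambda>0$, the Moreau envelope of a function $g$ is
$$
g_\lambda(x)=\inf_{y\in\H}\Big\{g(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.
$$
If $f\in\Gamma_0(\H)$ has conjugate $f^*$, then $f_1$ is convex and differentiable, and $\nabla f_1=I-\prox_f=\prox_{f^*}$ is nonexpansive, with values in $\dom f^*$ (see \cite{BC}). The \emph{Crandall--Pazy direction} $p_f$ is the element of least norm of $\overline{\dom f^*}$. The characterization of projections onto convex sets gives
\begin{equation}\label{CP}
\langle\nabla f_1(x)-p,p\rangle\ge0\quad\text{for all }x\in\H\text{ and }p\in\{0,p_f\}.
\end{equation}

For $p\in\H$, let $\mathcal B_p$ be the class of proper lower semicontinuous functions $g$ such that $g-\langle p,\cdot\rangle+\eta\|\cdot\|$ is bounded from below for every $\eta>0$. A lower bound on $g$ gives $g\in\mathcal B_0$. By Fenchel's inequality, every $g\in\Gamma_0(\H)$ belongs to $\mathcal B_{p_g}$. If $g\ge\ell$ with $\ell$ an $L$-Lipschitz function, then $g_1\ge\ell-L^2/2$. Hence $g\in\mathcal B_p$ implies $g_1\in\mathcal B_p$.

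Let $P$ be a proximal selection of $g\in\mathcal B_p$, and put $u=g_1$ and $\gamma=I-P$. Using $P(x)$ as a competitor in the definition of $u(x+z)$, we get
\begin{equation}\label{semi}
u(x+z)\le u(x)+\langle\gamma(x),z\rangle+\tfrac12\|z\|^2\quad\text{for all }x,z\in\H.
\end{equation}
We have $-C(1+\|x\|)\le u(x)\le C(1+\|x\|^2)$. The choice $z=-\gamma(x)$ therefore gives the first of the following bounds, and \eqref{semi} then gives the second:
\begin{equation}\label{growth}
\|\gamma(x)\|\le C(1+\|x\|),\qquad |u(x+z)-u(x)|\le C(1+\|x\|+\|z\|)\|z\|.
\end{equation}

From now on, except in Example \ref{ex-noise}, $Z$ is centered and self-decomposable, with $\sigma^2=\E\|Z\|^2<\infty$. We use two known representations of its law.

\begin{proposition}\label{noise}
\begin{itemize}
\item[(a)] There is a centered c\`adl\`ag L\'evy process $N$ in $\H$, with $\E\|N_t\|^2=2\sigma^2t$, such that $Z$ has the law of $\int_0^\infty e^{-t}\,dN_t$.
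\item[(b)] $Z$ has the law of an $L^2$-convergent series $\sum_kZ_k$ of independent centered vectors. Each $Z_k$ is either Gaussian with values in a line, or a translate of a compound Poisson vector with square integrable jumps.
\end{itemize}
\end{proposition}

\noindent The integral representation in (a) is the theorem of Jurek and Vervaat \cite{JV}. Square integrability passes from $Z$ to $N$ because their L\'evy measures satisfy $\nu_Z=\int_0^\infty\nu_N(e^t\,\cdot)\,dt$; the mean and variance of $N$ are then read off from the integral. Since $Z$ is infinitely divisible, (b) is the L\'evy--It\^o decomposition \cite[Chapter~4]{PZ}, with the Gaussian part expanded in an eigenbasis of its covariance.

Our last tool removes the noise from an identity. It is stated with inequalities because $P$ may be discontinuous. Let $\mathcal Q$ be the Banach space of Borel functions $F\colon\H\to\R$ with $\sup_x|F(x)|/(1+\|x\|^2)<\infty$. For a square integrable random vector $Y$, put $K_YF(x)=\E F(x+Y)$. These are commuting bounded operators on $\mathcal Q$, and they preserve order and continuity.

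\begin{proposition}\label{deconv}
Let $F,G\in\mathcal Q$, with $G$ continuous. If $K_ZF=0$ and $F\le G$, then $G\ge0$.
\end{proposition}
\begin{proof}
If $Y$ is compound Poisson with L\'evy measure $\nu$ and square integrable jumps, then $K_Y$ is the exponential of the bounded operator $F\mapsto\int(F(\cdot+z)-F)\,\nu(dz)$. So $K_Y$ is invertible, as are translations.

Let $S_n=\sum_{k>n}Z_k$, and let $Y_n$ be the sum of the Gaussian terms among $Z_1,\dots,Z_n$. Cancelling the invertible factors in $K_{Z_1}\cdots K_{Z_n}K_{S_n}F=0$, we obtain $K_{Y_n}K_{S_n}F=0$. The vector $Y_n$ has a Gaussian density on a finite-dimensional subspace $\H_n$, possibly $\{0\}$. Convolution with this density is injective on tempered distributions, since its Fourier transform has no zeros. Thus, for each $x$, the function $K_{S_n}F$ vanishes almost everywhere on $x+\H_n$. The continuous function $K_{S_n}G$ dominates it, so $K_{S_n}G(x)\ge0$. Finally $S_n\to0$ in $L^2$, and $K_{S_n}G(x)\to G(x)$ by uniform integrability.
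\end{proof}

\section{Comparison principles}\label{Comparison}

In this section $f\in\Gamma_0(\H)$, the map $P$ is a proximal selection of a function $g\in\mathcal B_p$ for some $p\in\H$, and $R_P=R_f$. We put
$$
u=g_1,\qquad v=f_1,\qquad w=u-v,\qquad \gamma=I-P,\qquad b=\gamma-\nabla v.
$$
The pair $(w,b)$ satisfies the bounds \eqref{growth}. By \eqref{semi} and the convexity of $v$,
\begin{equation}\label{semiw}
w(x+z)\le w(x)+\langle b(x),z\rangle+\tfrac12\|z\|^2\quad\text{for all }x,z\in\H.
\end{equation}
Since $R_P(\theta)=\E\|Z-\gamma(\theta+Z)\|^2$, expanding the squares in $R_P=R_f$ shows that, for all $\theta,a\in\H$,
\begin{equation}\label{risk}
\E\langle b(\theta+Z),a+Z\rangle=\tfrac12\E\big[\|a+\gamma(\theta+Z)\|^2-\|a+\nabla v(\theta+Z)\|^2\big].
\end{equation}

Our first principle compares the increments of $u$ and $v$ along the process $N$ with a constant drift. It plays the role of Stein's identity \cite{Stein}; see \cite{AvH,ArH} for such identities for infinitely divisible and self-decomposable laws. For $x,a\in\H$ and $h>0$, define
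$$
D_h(x,a)=\E\Big[w(x+ha+N_h)-w(x)+\frac12\int_0^h\|a+\nabla v(x+sa+N_s)\|^2ds\Big].
$$

\begin{proposition}\label{step}
We have $D_h(x,a)\ge0$. Moreover, if $q\in\mathcal Q$ is continuous and $\|a+\gamma\|^2\le q$ on $\H$, then
$$
D_h(x,a)\le\frac12\int_0^h\E\,q(x+sa+N_s)\,ds.
$$
\end{proposition}
\begin{proof}
Take $Z$ independent of $N$, and set
$$
Y_t=x+ta+N_t,\qquad k(t)=\E\,w(Y_t+Z),\qquad j(t)=\E\langle b(Y_t+Z),a+Z\rangle.
$$
We claim that $k(h)-k(0)=\int_0^hj(t)\,dt$. Fix $t\ge0$ and $\delta\in(0,1]$. By Proposition \ref{noise}(a), the vector
$$
Z'=e^{-\delta}Z+\int_t^{t+\delta}e^{-(s-t)}dN_s
$$
has the law of $Z$. It is independent of $Y_t$, and $\|Z'-Z\|_{L^2}=O(\delta^{1/2})$. Put
$$
V=(Y_{t+\delta}+Z)-(Y_t+Z')=\delta a+(1-e^{-\delta})Z+\int_t^{t+\delta}\big(1-e^{-(s-t)}\big)dN_s.
$$
Then $V$ is within $O(\delta^{3/2})$, in $L^2$, of both $\delta(a+Z)$ and $\delta(a+Z')$. Applying \eqref{semiw} at the two points $Y_{t+\delta}+Z$ and $Y_t+Z'$ gives
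$$
\langle b(Y_{t+\delta}+Z),V\rangle-\tfrac12\|V\|^2\le w(Y_{t+\delta}+Z)-w(Y_t+Z')\le\langle b(Y_t+Z'),V\rangle+\tfrac12\|V\|^2.
$$
We take expectations and use the linear growth of $b$. Locally uniformly in $t$,
$$
\delta\,j(t+\delta)-C\delta^{3/2}\le k(t+\delta)-k(t)\le\delta\,j(t)+C\delta^{3/2}.
$$
As $j$ is locally bounded, $k$ is locally Lipschitz. At any $t>0$ where $k$ is differentiable, the right difference quotients give $k'(t)\le j(t)$ and the left ones give $k'(t)\ge j(t)$. This proves the claim.

Now compute $j(t)$ from \eqref{risk}, conditionally on $\theta=Y_t$. The claim, which holds for every $x$, becomes $K_ZF=0$, where
$$
F(x)=D_h(x,a)-\frac12\int_0^h\E\|a+\gamma(x+sa+N_s)\|^2ds.
$$
We have $F\in\mathcal Q$ and
$$
F(x)\le D_h(x,a),\qquad -F(x)\le\frac12\int_0^h\E\,q(x+sa+N_s)\,ds-D_h(x,a).
$$
Both right-hand sides are continuous in $x$ and belong to $\mathcal Q$. By Proposition \ref{deconv}, they are nonnegative.
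\end{proof}

We now let the drift vary. A \emph{control} on $[0,T]$ is an $\H$-valued process $\alpha$, progressively measurable for the filtration of $N$, with $\E\int_0^T\|\alpha_t\|^2dt<\infty$. To a control and a starting point $x$ we associate
\begin{equation}\label{control}
X_t=x+\int_0^t\alpha_s\,ds+N_t,\qquad \beta_t=\alpha_t+\nabla v(X_t),\qquad B(t)=\E\int_0^t\|\beta_s\|^2ds,
\end{equation}
and
$$
J_t(x,\alpha)=\E\,w(X_t)-w(x)+\tfrac12B(t).
$$
Thus $B$ measures how far $X$ deviates from the noisy gradient flow of $v$. The next theorem says that $w(x)$ is the infimum of $\E\,w(X_T)+\frac12B(T)$ over all controls. The natural optimal drift is $-\gamma(X_t)$, but $\gamma$ may be discontinuous. We replace it by a feedback built from an inf-convolution, a device of Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}.

\begin{Theorem}\label{value}
Let $x\in\H$ and $T>0$.
\begin{itemize}
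\item[(a)] For every control $\alpha$, the function $t\mapsto J_t(x,\alpha)$ is nonnegative and nondecreasing on $[0,T]$.
\item[(b)] $\inf_\alpha J_T(x,\alpha)=0$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Suppose first that $\alpha$ is constant in time on each interval $[t_k,t_{k+1})$ of a deterministic partition, which we may refine at will. Since $N$ has stationary independent increments, Proposition \ref{step} gives
$$
J_{t_{k+1}}(x,\alpha)-J_{t_k}(x,\alpha)=\E\,D_{t_{k+1}-t_k}(X_{t_k},\alpha_{t_k})\ge0.
$$
Such controls are dense among all controls for the $L^2$ norm, and $J_t(x,\cdot)$ is continuous for this norm by \eqref{growth}. Since $J_0=0$, (a) follows.

(b) Let $0<h\le\eps\le1$, with $\eps$ small. Below, $C$ is independent of $\eps$, $h$ and $\xi$, while $C_\eps$ may depend on $\eps$. For $\xi\in\H$, put $\phi(z)=w(z)+\|z-\xi\|^2/(2\eps)$, so that $\inf\phi=w_\eps(\xi)$. By \eqref{growth},
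$$
\phi(z)\ge w(\xi)-C(1+\|\xi\|)\|z-\xi\|+\frac1{4\eps}\|z-\xi\|^2 .
$$
Fix a dense sequence in $\H$, and let $y=y(\xi)$ be its first term with $\phi(y)<\inf\phi+h^2$. Put $a=a(\xi)=-\gamma(y)$. These are Borel functions of $\xi$, and the last display yields
\begin{equation}\label{aim}
0\le w(\xi)-w_\eps(\xi)\le C\eps(1+\|\xi\|^2),\qquad\|y-\xi\|\le C\eps(1+\|\xi\|),\qquad\|a\|\le C(1+\|\xi\|).
\end{equation}

We first show that $\gamma$ is almost Lipschitz at $y$. Put $L=1+1/\eps$ and $d(z)=b(z)+(z-\xi)/\eps$. By \eqref{semiw},
$$
\phi(z+z')\le\phi(z)+\langle d(z),z'\rangle+\tfrac L2\|z'\|^2.
$$
The choice $z'=-d(z)/L$ gives $\|d(z)\|^2\le2L(\phi(z)-\inf\phi)$. In particular $\|d(y)\|^2\le2Lh^2$. The same display at the point $y$ then gives $\phi(z)-\inf\phi\le2h^2+L\|z-y\|^2$, and hence $\|d(z)\|^2\le4Lh^2+2L^2\|z-y\|^2$. Since $\gamma-d$ is $L$-Lipschitz,
$$
\|a+\gamma(z)\|^2=\|\gamma(z)-\gamma(y)\|^2\le C_\eps\big(h^2+\|z-y\|^2\big)\quad\text{for all }z\in\H.
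$$
Taking the right-hand side as $q$ in Proposition \ref{step}, we get
\begin{equation}\label{Dsmall}
D_h(y,a)\le C_\eps h^2(1+\|\xi\|^2).
\end{equation}

Next we move this estimate from $y$ to $\xi$. Use $y+ha+N_h$ as a competitor in the definition of $w_\eps(\xi+ha+N_h)$. By the choice of $y$,
$$
w_\eps(\xi+ha+N_h)-w_\eps(\xi)\le w(y+ha+N_h)-w(y)+h^2.
$$
Since $\nabla v$ is nonexpansive, \eqref{aim} shows that, for $s\le h$,
$$
\E\|a+\nabla v(\xi+sa+N_s)\|^2\le\E\|a+\nabla v(y+sa+N_s)\|^2+C\eps(1+\|\xi\|^2).
$$
Together with \eqref{Dsmall}, these inequalities give
\begin{equation}\label{onestep}
\E\Big[w_\eps(\xi+ha+N_h)-w_\eps(\xi)+\frac12\int_0^h\|a+\nabla v(\xi+sa+N_s)\|^2ds\Big]\le h\,(C\eps+C_\eps h)(1+\|\xi\|^2).
\end{equation}

Finally take $h=T/n$, and define recursively $\alpha_t=a(X_{kh})$ for $t\in[kh,(k+1)h)$. By \eqref{aim},
$$
\E\|X_{(k+1)h}\|^2\le(1+Ch)\,\E\|X_{kh}\|^2+Ch.
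$$
So $1+\E\|X_{kh}\|^2\le M$ for $k\le n$, with $M$ independent of $\eps$ and $n$. We apply \eqref{onestep} conditionally on $\xi=X_{kh}$, sum over $k$, and replace $w_\eps$ by $w$ using \eqref{aim}. The result is
$$
J_T(x,\alpha)\le MT(C\eps+C_\eps h)+CM\eps.
$$
Letting $n\to\infty$ and then $\eps\to0$ proves (b).
\end{proof}

\section{Determination of convex functions}\label{Determination}

We keep the assumptions and notation of Section \ref{Comparison} for the next proposition. It is the central estimate: the cost $B$ of a nearly optimal control grows sublinearly in time.

\begin{proposition}\label{sublinear}
Suppose that $g\in\mathcal B_p$ with $p\in\{0,p_f\}$. For every $x\in\H$ and $\eta>0$ there is a constant $M$ with the following property. If $\tau\ge2$ and $\alpha$ is a control on $[0,\tau^2]$ with $J_{\tau^2}(x,\alpha)\le1$, then
$$
B(\tau)\le\eta\tau+M.
$$
\end{proposition}
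\begin{proof}
All constants in this proof are independent of $\tau$ and $\alpha$. By Theorem \ref{value}(a),
\begin{equation}\label{near}
\E\,w(X_t)+\tfrac12B(t)\le w(x)+1\quad\text{for }0\le t\le\tau^2.
\end{equation}
If $\psi$ has a nonexpansive gradient, then for any control
\begin{equation}\label{ito}
\E\,\psi(X_t)\le\psi(x)+\E\int_0^t\langle\nabla\psi(X_s),\alpha_s\rangle\,ds+\sigma^2t,
\end{equation}
with equality for $\psi=\frac12\|\cdot\|^2$. To see this, apply $\psi(y+z)\le\psi(y)+\langle\nabla\psi(y),z\rangle+\frac12\|z\|^2$ to the increments of $X$ along a partition of $[0,t]$, take expectations, and let the mesh tend to $0$. The increments of $N$ drop out of the linear terms, and the quadratic terms add up to $\frac12\E\|N_t\|^2=\sigma^2t$ in the limit.

\smallskip\noindent\emph{Step 1: linear bounds.} Put $A(t)=\E\int_0^t(\|\alpha_s\|^2+\|\nabla v(X_s)\|^2)\,ds$. When we add \eqref{near} to \eqref{ito} with $\psi=v$, the terms $\langle\nabla v(X_s),\alpha_s\rangle$ cancel, and
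$$
\E\,u(X_t)+\tfrac12A(t)\le u(x)+1+\sigma^2t.
$$
We know that $u\ge-C(1+\|\cdot\|)$ and $\E\|X_t\|\le\|x\|+\sqrt{tA(t)}+\sigma\sqrt{2t}$. Hence $A(t)\le C(1+t)$, and therefore
\begin{equation}\label{linear}
B(t)\le2A(t)\le C(1+t),\qquad\E\|X_t\|\le C(1+t).
\end{equation}

\smallskip\noindent\emph{Step 2: a differential inequality.} Put
$$
\tilde u=u-\langle p,\cdot\rangle,\qquad\tilde v=v-\langle p,\cdot\rangle,\qquad W_t=X_t+tp,\qquad m(t)=\tfrac12\E\|W_t\|^2.
$$
The process $W$ corresponds to the control $\alpha_t+p=\beta_t-\nabla\tilde v(X_t)$. By the equality case of \eqref{ito}, $m$ is absolutely continuous and, for almost every $t$,
$$
m'(t)=\E\langle W_t,\beta_t\rangle-\E\langle W_t,\nabla\tilde v(X_t)\rangle+\sigma^2.
$$
By \eqref{CP}, the function $t\mapsto\tilde v(-tp)$ is nonincreasing. So the convexity of $\tilde v$ gives
$$
-\langle W_t,\nabla\tilde v(X_t)\rangle\le\tilde v(-tp)-\tilde v(X_t)\le v(0)+w(X_t)-\tilde u(X_t).
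$$
Let $\delta>0$. Since $u\in\mathcal B_p$, \eqref{linear} shows that $-\E\,\tilde u(X_t)\le\delta t+C_\delta$. Using \eqref{near} again, we arrive at
\begin{equation}\label{diff}
m'(t)+\tfrac12B(t)\le\E\langle W_t,\beta_t\rangle+\delta t+C_\delta.
\end{equation}

\smallskip\noindent\emph{Step 3: integration.} Young's inequality gives
$$
\E\langle W_t,\beta_t\rangle\le\frac{3m(t)}{t+\tau}+\frac{t+\tau}6B'(t).
$$
Inserting this in \eqref{diff}, we find
$$
\frac d{dt}\Big[\frac{m(t)}{(t+\tau)^3}-\frac{B(t)}{6(t+\tau)^2}\Big]+\frac{B(t)}{6(t+\tau)^3}\le\frac{\delta t+C_\delta}{(t+\tau)^3}.
$$
We integrate over $[0,\tau^2]$ and use $m\ge0$:
$$
\int_0^{\tau^2}\frac{B(t)}{6(t+\tau)^3}\,dt\le\frac{\|x\|^2}{2\tau^3}+\frac{B(\tau^2)}{6\tau^4}+\frac\delta{2\tau}+\frac{C_\delta}{2\tau^2}.
$$
As $B$ is nondecreasing and $2\tau\le\tau^2$, the interval $[\tau,2\tau]$ contributes at least $B(\tau)/(162\tau^2)$ to the left-hand side. By \eqref{linear}, $B(\tau^2)\le C\tau^2$. Hence $B(\tau)\le81\delta\tau+C_\delta$, and we take $\delta=\eta/81$.
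\end{proof}

We can now prove the determination theorem. Its case $p=0$ contains Theorem \ref{main}. The proof steers one trajectory onto another by an added drift, as in the coupling of Arnaudon, Thalmaier and Wang \cite{ATW}.

\begin{Theorem}\label{general}
Let $f\in\Gamma_0(\H)$, let $g\in\mathcal B_p$ with $p\in\{0,p_f\}$, and let $P$ be a proximal selection of $g$. If $R_P=R_f$, then $P=\prox_f$ and $g=f+c$ for some $c\in\R$.
\end{Theorem}
\begin{proof}
We first show that $w=g_1-f_1$ is constant. Fix $x,x'\in\H$ and put $r=\|x'-x\|$. For each $\tau\ge2$, Theorem \ref{value}(b) provides a control $\alpha$ with $J_{\tau^2}(x,\alpha)\le1/\tau$. Let $X$, $\beta$ and $B$ be as in \eqref{control}. Path by path, solve on $[0,\tau)$ the differential equation
$$
\dot\zeta_t=\nabla v(X_t)-\nabla v(X_t+\zeta_t)-\frac{\zeta_t}{\tau-t},\qquad\zeta_0=x'-x.
$$
The right-hand side is Lipschitz in $\zeta_t$, uniformly on compact subintervals, so there is a unique solution and it is adapted. Since $\nabla v$ is monotone, $\frac d{dt}\|\zeta_t\|^2\le-2\|\zeta_t\|^2/(\tau-t)$. Thus
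$$
\|\zeta_t\|\le r(\tau-t)/\tau .
$$
It follows that $\dot\zeta$ is bounded and that $\zeta$ extends continuously by $\zeta_\tau=0$.

So $\alpha'=\alpha+\dot\zeta$ is a control on $[0,\tau]$. Its trajectory from $x'$ is $X'=X+\zeta$, and $X'_\tau=X_\tau$. The associated process $\beta'$ equals $\beta_t-\zeta_t/(\tau-t)$, so $\|\beta'_t-\beta_t\|\le r/\tau$. Theorem \ref{value}(a) and the Cauchy--Schwarz inequality now give
$$
0\le J_\tau(x',\alpha')\le J_\tau(x,\alpha)+w(x)-w(x')+r\sqrt{\frac{B(\tau)}\tau}+\frac{r^2}{2\tau}.
$$
Here $J_\tau(x,\alpha)\le1/\tau$, and $B(\tau)/\tau\to0$ as $\tau\to\infty$ by Proposition \ref{sublinear}. Hence $w(x')\le w(x)$. As $x$ and $x'$ are arbitrary, $w$ is a constant $c$.

By \eqref{semiw} with $z=-b(x)$, we get $b=0$, that is, $P=\prox_f$. The identity $g_1=f_1+c$ says that $g+\frac12\|\cdot\|^2$ and $f+c+\frac12\|\cdot\|^2$ have the same conjugate. Conjugating again gives $g\ge f+c$. The same identity, together with $P=\prox_f$, gives $g=f+c$ on the range of $\prox_f$, which is $\dom\partial f$. Let $y\in\dom f$. The points $y_\lambda=\prox_{\lambda f}(y)$ lie in $\dom\partial f$, satisfy $f(y_\lambda)\le f(y)$, and tend to $y$ as $\lambda\to0$. By lower semicontinuity, $g(y)\le\liminf g(y_\lambda)\le f(y)+c$. Therefore $g=f+c$.
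\end{proof}

For two convex functions we obtain a list of equivalences that needs no growth assumption.

\begin{Theorem}\label{equiv}
For $f,g\in\Gamma_0(\H)$, the following are equivalent:
\begin{itemize}
\item[(i)] $R_f=R_g$ and $p_f=p_g$.
\item[(ii)] $g=f+c$ for some $c\in\R$.
\item[(iii)] $\partial f=\partial g$.
\item[(iv)] $\prox_f=\prox_g$.
\end{itemize}
If $p_g=0$, in particular if $g$ is bounded from below, the condition $p_f=p_g$ can be omitted from (i).
\end{Theorem}
\begin{proof}
Since $g\in\mathcal B_{p_g}$, Theorem \ref{general} gives (i)$\Rightarrow$(ii) and the last assertion. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. For (iv)$\Rightarrow$(i), note that the range of $I-\prox_f$ is $\dom\partial f^*$, whose closure is $\overline{\dom f^*}$.
\end{proof}

Three examples show the role of the hypotheses of Theorem \ref{main}. The first, which is conjugate to \cite[Example~4.1]{Vilches}, shows that the lower bound cannot simply be dropped.

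\begin{example}
For $f=\langle p,\cdot\rangle$ we have $\prox_f(x)=x-p$ and $R_f\equiv\sigma^2+\|p\|^2$. The risk sees only the length of $p=p_f$.
\end{example}

The second shows that no degree of weak convexity can replace the convexity of $f$. It uses a diffusion with two transient directions of escape, an idea found in Barlow's counterexample \cite{Barlow} to the Liouville property for divergence form operators.

\begin{example}\label{ex-weak}
\emph{Let $Z$ be standard Gaussian in $\R^3$, and let $\kappa>0$. There are smooth functions $g_+$ and $g_-$, bounded from below and with $\|\nabla^2g_\pm\|\le\kappa$, whose proximal operators are different and have the same risk.}

Write $x=(x_1,x')\in\R\times\R^2$, and put
$$
U(x)=\log\Big(1+\exp\Big(\sqrt{1+\|x'\|^2}-\sqrt{1+x_1^2}\Big)\Big),\qquad\chi(x)=\max\{-1,\min\{1,x_1\}\}.
$$
Then $U\ge0$ has bounded first and second derivatives, and $E_0=\int\|\nabla\chi\|^2e^{-U}$ is finite. Let $H_\rho$ minimize this energy among functions equal to $\chi$ outside the ball of radius $\rho$ centered at $0$. It is odd in $x_1$, satisfies $|H_\rho|\le1$, and solves $\Delta H_\rho=\langle\nabla U,\nabla H_\rho\rangle$ in the ball. By interior Schauder estimates, along some sequence $\rho\to\infty$ the functions $H_\rho$ converge locally uniformly to a smooth solution $H$ on $\R^3$, with $|H|\le1$ and with bounded first and second derivatives.

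Let $\omega=\{e\in S^2:e_1\ge\|e'\|\}$. On the cone over $\omega$ we have $e^{-U}\ge1/2$. For $2\le r<\rho$ we have $H_\rho=1$ on $\rho\,\omega$, so the Cauchy--Schwarz inequality along rays gives
$$
\int_\omega|1-H_\rho(re)|^2de\le\frac1r\int_\omega\int_r^\rho\|\nabla H_\rho(se)\|^2s^2\,ds\,de\le\frac{2E_0}r.
$$
This bound passes to $H$, so $H\not\equiv0$. Being odd in $x_1$, $H$ is not constant.

Put $u_\pm(x)=(U\pm H)(\delta x)$. The equation for $H$ says that $\|\nabla u_+\|^2-2\Delta u_+=\|\nabla u_-\|^2-2\Delta u_-$. By Gaussian integration by parts, the distinct maps $P_\pm=I-\nabla u_\pm$ have the same risk,
$$
R_{P_\pm}(\theta)=3+\E\big(\|\nabla u_\pm\|^2-2\Delta u_\pm\big)(\theta+Z).
$$
For small $\delta>0$, the Hessian of $\varphi_\pm=\frac12\|\cdot\|^2-u_\pm$ is uniformly close to the identity. Then $g_\pm=\varphi_\pm^*-\frac12\|\cdot\|^2$ is smooth, with $\|\nabla^2g_\pm\|\le\kappa$. Its proximal operator is $P_\pm$ and its envelope is $u_\pm$, so $g_\pm\ge u_\pm\ge-1$.
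\end{example}

The third shows that self-decomposability cannot be weakened to infinite divisibility. We do not characterize all the laws for which Theorem \ref{main} holds.

\begin{example}\label{ex-noise}
Let $\H=\R$, and let $Z$ be the difference of two independent Poisson variables of mean $\mu$. For bounded $d$ we have $\E[Zd(Z)]=\mu\,\E[d(Z+1)-d(Z-1)]$. Put $G(x)=1/\cosh^2x$, $d(x)=G(x)\sin\pi x$, and
$$
\ell(x)=\frac{G(x-1)-G(x+1)}{G(x)}=(\cosh1-\sinh1\tanh x)^{-2}-(\cosh1+\sinh1\tanh x)^{-2}.
$$
Then $d(x+1)-d(x-1)=\ell(x)d(x)$. Moreover $C^{-1}G\le\ell'\le CG$ and $|d'|\le CG$. If $\mu>0$ and then $\eps>0$ are small enough, the functions $\gamma_\pm=\mu\ell\pm\eps d$ satisfy $0<\gamma_\pm'<1$ and $\gamma_\pm(0)=0$. Hence $I-\gamma_\pm$ are the proximal operators of two functions $f_\pm\in\Gamma_0(\R)$, both minimized at $0$. These operators are different, but
$$
R_{f_+}(\theta)-R_{f_-}(\theta)=4\eps\,\E\big[\mu\,(\ell d)(\theta+Z)-Z\,d(\theta+Z)\big]=0\quad\text{for all }\theta\in\R.
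$$
\end{example}

We close with three consequences. The first says that, under Gaussian noise, local data determine the function everywhere.

\begin{corollary}\label{local}
If $Z$ is Gaussian with injective covariance operator, then in Theorems \ref{main}, \ref{general} and \ref{equiv} it suffices that the risks agree on a nonempty open set.
\end{corollary}
\begin{proof}
Let $\theta\in\H$. The Cameron--Martin space of $Z$ is dense, so it contains a vector $e$ such that $\theta+e$ lies in the given open set. By the Cameron--Martin formula, there is a centered real Gaussian variable $\hat e$ such that
$$
R_P(\theta+se)=\E\Big[\|P(\theta+Z)-\theta-se\|^2\exp\big(s\hat e-\tfrac12s^2\,\E\hat e^2\big)\Big]\quad\text{for all }s\in\R.
$$
By \eqref{growth}, this is a real analytic function of $s$, and the same holds for $R_f$. The two functions agree near $s=1$, hence at $s=0$.
\end{proof}

The second concerns penalized least squares, which in general is not a proximal operator of the data.

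\begin{corollary}
Let $A\colon\R^n\to\R^m$ be linear and injective, and let $Z$ be standard Gaussian in $\R^m$. For $f\in\Gamma_0(\R^n)$, let $\hat\theta_f(y)$ be the minimizer of $f+\frac12\|y-A\,\cdot\|^2$. If $g\in\Gamma_0(\R^n)$ is bounded from below and
$$
\E\|\hat\theta_f(A\theta+Z)-\theta\|^2=\E\|\hat\theta_g(A\theta+Z)-\theta\|^2\quad\text{for all }\theta\in\R^n,
$$
then $g=f+c$ for some $c\in\R$.
\end{corollary}
\begin{proof}
Put $S=(A^\top A)^{-1/2}$, $v=(f\circ S)_1$ and $u=(g\circ S)_1$. Then $\hat\theta_f(y)=S\prox_{f\circ S}(SA^\top y)$, and $Z'=SA^\top Z$ is standard Gaussian in $\R^n$. Integration by parts shows that the mean squared error of $\hat\theta_f$ is
$$
\operatorname{tr}S^2+\E\,\Phi_v(S^{-1}\theta+Z'),\qquad\text{where }\Phi_v=\|S\nabla v\|^2-2\operatorname{tr}(S^2\nabla^2v).
$$
Gaussian convolution is injective, so $\Phi_u=\Phi_v$ almost everywhere.

Let $\delta=1/\|S\|$. The functions $\hat v=v(\delta S\,\cdot)$ and $\hat u=u(\delta S\,\cdot)$ are convex with nonexpansive gradients. They are therefore the Moreau envelopes of some $\hat f,\hat g\in\Gamma_0(\R^n)$ (see \cite{Moreau}), and $\hat g\ge\hat u\ge\inf g$. We have $\|\nabla\hat v\|^2-2\Delta\hat v=\delta^2\Phi_v(\delta S\,\cdot)$, and likewise for $\hat u$. So $R_{\hat f}=R_{\hat g}$ for the noise $Z'$. By Theorem \ref{main}, $\hat u-\hat v$ is constant. Hence $u-v$ is a constant $c$, and conjugation gives $g=f+c$.
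\end{proof}

The last one says that, in finite dimensions, the determination is stable.

\begin{corollary}
Let $f,f^1,f^2,\ldots\in\Gamma_0(\R^n)$, with $f$ bounded from below. Then $R_{f^k}\to R_f$ pointwise if and only if $\prox_{f^k}\to\prox_f$ locally uniformly.
\end{corollary}
\begin{proof}
Proximal operators are nonexpansive, so their convergence implies that of the risks by dominated convergence. Conversely, suppose that the risks converge. Then $\|\prox_{f^k}(0)\|\le R_{f^k}(0)^{1/2}+\sigma$ is bounded. By the Arzel\`a--Ascoli theorem, every subsequence of $(\prox_{f^k})$ has a further subsequence that converges locally uniformly. Its limit is a nonexpansive gradient of a convex function, so it equals $\prox_{\bar f}$ for some $\bar f\in\Gamma_0(\R^n)$ by \cite[Corollaire~10.c]{Moreau}. By the first part, $R_{\bar f}=R_f$. Theorem \ref{main} gives $\prox_{\bar f}=\prox_f$, so the whole sequence converges.
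\end{proof}

\begin{thebibliography}{99}

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, \emph{Bull. Sci. Math.} 130 (2006), 223--233.

\bibitem{ArH} B. Arras and C. Houdr\'e, \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}, Springer, 2019; arXiv:1712.10051.

\bibitem{AvH} R. Averkamp and C. Houdr\'e, Stein estimation for infinitely divisible laws, \emph{ESAIM Probab. Stat.} 10 (2006); arXiv:math/0412345.

\bibitem{BM} G. Barles and J. Meireles, On unbounded solutions of ergodic problems in $\R^m$ for viscous Hamilton--Jacobi equations, \emph{Comm. Partial Differential Equations} 41 (2016); arXiv:1609.04596.

\bibitem{Barlow} M. T. Barlow, On the Liouville property for divergence form operators, \emph{Canad. J. Math.} 50 (1998), 487--496.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

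\bibitem{BCD} T. Z. Boulmezaoud, P. Cieutat and A. Daniilidis, Gradient flows, second-order gradient systems and convexity, \emph{SIAM J. Optim.} 28 (2018), 2049--2066.

\bibitem{BDL} T. Z. Boulmezaoud, A. Daniilidis and T. M. L\^e, A convexity criterion via the De Giorgi slope, arXiv:2606.01154.

\bibitem{BrC} C. Br\"andle and E. Chasseigne, On unbounded solutions of ergodic problems for non-local Hamilton--Jacobi equations, arXiv:1805.02382.

\bibitem{Brown} L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, \emph{Ann. Math. Statist.} 42 (1971), 855--903.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, \emph{IEEE Trans. Automat. Control} 42 (1997), 1394--1407.

\bibitem{DS} A. Daniilidis and D. Salas, A determination theorem in terms of the metric slope, \emph{Proc. Amer. Math. Soc.} 150 (2022), 4325--4333.

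\bibitem{DST} A. Daniilidis, D. Salas and S. Tapia-Garc\'ia, Determination of (unbounded) convex functions via Crandall--Pazy directions, preprint, 2025.

\bibitem{DGS} A. DasGupta and W. E. Strawderman, All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown, \emph{Ann. Statist.} 25 (1997), 1208--1221.

\bibitem{JV} Z. J. Jurek and W. Vervaat, An integral representation for selfdecomposable Banach space valued random variables, \emph{Z. Wahrsch. Verw. Gebiete} 62 (1983), 247--262.

\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{PSV} P. P\'erez-Aros, D. Salas and E. Vilches, Determination of convex functions via subgradients of minimal norm, \emph{Math. Program.} 190 (2021), 561--583.

\bibitem{PZ} S. Peszat and J. Zabczyk, \emph{Stochastic Partial Differential Equations with L\'evy Noise}, Cambridge University Press, 2007.

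\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Stein} C. M. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981), 1135--1151.

\bibitem{TZ} L. Thibault and D. Zagrodny, Determining functions by slopes, \emph{Commun. Contemp. Math.} 25 (2023).

\bibitem{Vilches} E. Vilches, Proximal determination of convex functions, \emph{J. Convex Anal.} 28 (2021), 1187--1192; arXiv:2007.03798.

\end{thebibliography}

\end{document}
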